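\documentclass[10pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{framed}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newcommand{\bm}{\mathbf}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bka}{\boldsymbol{\kappa}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Nsub}{N_{\rm sub}}
\newcommand{\Nser}{N_{\rm ser}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{Tight worst-case rates of a descent subgradient algorithm for nonsmooth convex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
We determine the worst-case speed, on convex problems, of the descent subgradient method SUMOPT of Maleknia and Soleimani-damaneh. Suppose that its substationarity tolerance and its minimal step size decrease by a common factor, as they do by default. For $p$ convex objectives with a bounded initial level set, the method then reduces the Pareto gap to $\rho$ within $O(\rho^{-1})$ serious steps and $O(p\rho^{-3})$ subgradient evaluations. We show that neither bound can be improved when, as is usual, the subgradient of a maximum is taken to be the gradient of an active piece. First, in dimension $O(\rho^{-2})$ the method can need $\Omega(p\rho^{-3})$ subgradient evaluations, whereas the classical subgradient method needs $O(\rho^{-2})$. This holds for every Armijo coefficient and all decreasing sequences of tolerances and minimal step sizes, provided that the minimal step size is at most a quarter of the first trial step. Second, when the two sequences decrease by a common factor, we construct a fixed problem whose objectives are maxima of three strongly convex quadratics in at most four variables. From an open set of starting points, both the gap and the distance to the Pareto set are $\Theta(1/k)$ after $k$ serious steps. In particular, linear growth of the Goldstein modulus does not make this method converge linearly.

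\section{Introduction}
Fitting a model to data often involves goals that pull in different directions, such as a small residual and a sparse set of coefficients. Many such goals are measured by convex functions that are not differentiable. When their subgradients are expensive, the choice of a solver depends on how many of them it requests.

In this paper, we study that number for the problem
\begin{equation}\label{MOP}
\min\,\, \big(f_1(\bm x),\ldots,f_p(\bm x)\big)\quad\text{s.t.}\quad \bm x\in\mathbb{R}^n,
\end{equation}
in which every $f_i:\mathbb{R}^n\to\mathbb{R}$ is convex. One family of solvers goes back to Goldstein \cite{Goldstein}. Its members collect subgradients within a radius $\varepsilon$ of the current point and move against the shortest vector in their convex hull, until that vector has norm at most a tolerance $\delta$. Gebken and Peitz \cite{GP} carried this idea to locally Lipschitz multiobjective problems. Maleknia and Soleimani-damaneh \cite{MS} combined it with a limited backtracking search and a variant of Mifflin's line search. They proved that, as $\varepsilon$ and $\delta$ tend to zero, the accumulation points of their method, SUMOPT, are Clarke substationary. In almost all of their tests it used fewer subgradients than a proximal bundle method. Their analysis gives no rate, and we ask how good a rate could be added to it.

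For a single nonconvex Lipschitz function, randomized methods of this family meet the tolerance after $O(\varepsilon^{-1}\delta^{-3})$ evaluations, up to a logarithmic factor \cite{Zhang,DDLPY}. Kornowski \cite{Kornowski} recently proved a matching lower bound for zero-respecting algorithms, using nonconvex functions. For convex functions, the lower bounds known to us are quadratic in the inverse accuracy, both for stationarity \cite{KS,DY} and for the objective value \cite{NY}. For the objective value, no bound valid for all algorithms can be larger, because the subgradient method and a suitably tuned proximal bundle method \cite{DG} attain this order.

There are also reasons to expect much faster convergence on structured problems. For a maximum of strongly convex $C^2$ functions, Gebken \cite{Gebken} bounded the distance from the minimizer to a point that meets the tolerance by a multiple of $\max\{\varepsilon^{1/2},\delta\}$. When $\varepsilon$ and $\delta$ decrease geometrically, this is a linear rate in the number of reductions. Davis and Jiang \cite{DJ} designed a randomized method that converges nearly linearly around sufficiently regular minimizers. Kong and Lewis \cite{KL} proposed linear growth of the \emph{Goldstein modulus} as a simple condition behind such behavior, and Lewis and Pirani \cite[Theorem 4.6]{LP} proved that every strongly convex piecewise $C^2$ function satisfies it. They observed approximately linear convergence of the randomized method of \cite{Zhang}, restarted with $\varepsilon=\delta=10^{-\nu}$, and left open whether the growth condition explains it. SUMOPT uses the same tolerances by default.

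We show that SUMOPT has neither the optimal rate for convex problems nor a linear rate for these structured problems. With the default parameters, it reaches the accuracy $\rho$ within $O(\rho^{-1})$ serious steps and $O(p\rho^{-3})$ subgradient evaluations (Theorem \ref{T-upper}). This part uses standard arguments. Our main results are the matching lower bounds, in which subgradients of maxima are gradients of active pieces. Theorem \ref{T-cubic} gives problems of dimension $O(\rho^{-2})$ that require $\Omega(p\rho^{-3})$ evaluations. Apart from a mild restriction on the minimal step size, it allows any decreasing tolerances, even ones chosen with knowledge of $\rho$. Theorem \ref{T-open} assumes that the tolerance and the minimal step size decrease by a common factor. It gives one strongly convex, piecewise quadratic problem on which the error after $k$ serious steps is $\Theta(1/k)$ from an open set of starting points. Under the same assumption, Theorem \ref{T-regular} shows that $\Omega(\rho^{-1})$ serious steps can be needed even for a maximum of two quadratics with a regular minimizer, if the starting point may depend on $\rho$.

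The examples share one mechanism. A null step finds the gradient of a piece that lies well below the objective at the current point. This piece shapes the search direction, but it does not limit the step size. The iterates therefore oscillate across a ridge or a valley of that piece, while a slow decrease in another variable keeps the Armijo test satisfied. Since the bundle is emptied after every serious step, gradients from the two sides are never combined. Zigzagging of gradient steps across a kink is classical \cite{Wolfe,AO}, and the device of revealing the pieces of a maximum one at a time is due to Nemirovski and Yudin \cite{NY}. Here the same pieces have to be revealed again before each of $\Omega(\rho^{-1})$ serious steps.

Section \ref{Sec2} recalls the method and fixes the measure of accuracy. The upper bounds are derived in Section \ref{Sec3}. Section \ref{Sec4} contains the lower bound on subgradient evaluations, Section \ref{Sec5} treats strongly convex problems, and Section \ref{Sec6} closes the paper.

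\section{Mathematical preliminaries}\label{Sec2}
We write $\lVert\cdot\rVert$ for the Euclidean norm, $\mathcal B(\bm x,R)$ for an open ball, and $\partial f$ for the subdifferential of a convex function. Also, $s_+:=\max\{s,0\}$. If $\bxi^*$ is the least-norm element of the convex hull of a finite set $\mathcal S$, then
\begin{equation}\label{proj}
\bxi^T\bxi^*\geq\lVert\bxi^*\rVert^2,\quad\text{for all }\bxi\in\mathcal S,
\end{equation}
with equality for every $\bxi$ that has a positive weight in a representation of $\bxi^*$.

Accuracy is measured by the usual merit function (see, e.g., \cite{TFY}).

\begin{definition}
The Pareto gap of problem \eqref{MOP} at $\bm x$ is
$$\gap(\bm x):=\sup_{\bm x'\in\mathbb{R}^n}\ \min_{1\leq i\leq p}\big(f_i(\bm x)-f_i(\bm x')\big).$$
\end{definition}

The gap is nonnegative, and it vanishes exactly at the weakly Pareto optimal points. For $p=1$, it equals $f_1(\bm x)-\inf f_1$. The class of problems is described by two constants $L$ and $R$.

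\begin{assumption}\label{A1}
The objectives are convex. For the starting point $\bm x_0$, the set
$$X_0:=\{\bm x\,:\,f_i(\bm x)\leq f_i(\bm x_0),\ i=1,\ldots,p\}$$
has diameter at most $R$, and every $f_i$ is $L$-Lipschitz on $\mathcal B(\bm x_0,R+1)$.
\end{assumption}

Next, we recall SUMOPT \cite[Algorithms 1--4]{MS}. Its parameters are $0<\beta<c<1$, $r\in(0,1)$ and $t_0>0$, together with positive tolerances $\delta_\nu\downarrow0$, radii $\varepsilon_\nu\downarrow0$ with $\varepsilon_\nu<1$, and minimal step sizes $0<\bar t_\nu<\min\{\varepsilon_\nu,t_0\}$. Throughout, $\bar t_\nu$ is nonincreasing, as it is in the implementation of \cite{MS}. The trial steps of \emph{stage} $\nu$ are
$$\mathcal T_\nu:=\{t_0r^j\,:\,j=0,1,\ldots,\ \ t_0r^j>\bar t_\nu\}\cup\{\bar t_\nu\}.$$

\begin{framed}
\noindent\textbf{SUMOPT.} Start with $\bm x:=\bm x_0$ and $\nu:=0$.
\begin{enumerate}
\item Let the bundle $\mathcal S$ consist of one subgradient of each $f_i$ at $\bm x$.
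\item Let $\bxi^*$ be the least-norm element of $\conv\mathcal S$. If $\lVert\bxi^*\rVert\leq\delta_\nu$, increase $\nu$ by one and go to Step 1. Otherwise, set $\bm d:=-\bxi^*/\lVert\bxi^*\rVert$.
\item (Serious step.) If some $t\in\mathcal T_\nu$ satisfies
\begin{equation}\label{Armijo}
f_i(\bm x+t\bm d)-f_i(\bm x)\leq-\beta t\lVert\bxi^*\rVert
\end{equation}
for all $i$, take the largest such $t$, replace $\bm x$ by $\bm x+t\bm d$, and go to Step 1.
\item (Null step.) For each $i$ that violates \eqref{Armijo} at $t=\bar t_\nu$, add to $\mathcal S$ the subgradient of $f_i$ found by the Mifflin-type line search. Go to Step 2.
\end{enumerate}
\end{framed}

The final stopping test is omitted here; see Remark \ref{R-stop}. The line search of Step 4 first computes some $\bxi\in\partial f_i(\bm x+\bar t_\nu\bm d)$, and returns it if $\bxi^T\bm d\geq-c\lVert\bxi^*\rVert$. For a convex objective this first attempt always succeeds, since
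\begin{equation}\label{FES}
\bxi^T\bm d\geq\frac{f_i(\bm x+\bar t_\nu\bm d)-f_i(\bm x)}{\bar t_\nu}>-\beta\lVert\bxi^*\rVert>-c\lVert\bxi^*\rVert.
\end{equation}
Thus, a null step evaluates subgradients only at $\bm x+\bar t_\nu\bm d$, and $c$ and $\varepsilon_\nu$ play no further role.

The work between two consecutive visits to Step 1 is called a \emph{round}. The point reached after $k$ serious steps, counted over all stages, is denoted by $\bm x_k$. We let $\Nser(\rho)$ and $\Nsub(\rho)$ be the numbers of serious steps and of subgradient evaluations made until the current point has gap at most $\rho$. One subgradient of one objective counts as one evaluation.

\begin{definition}
The parameters are called proportional if, for some $\gamma\in(0,1)$, we have $\delta_\nu=\gamma^\nu\delta_0$ and $\bar t_\nu=\gamma^\nu\bar t_0$ for all $\nu$.
\end{definition}

The default parameters of \cite{MS} are proportional, with
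\begin{equation}\label{default}
\beta=10^{-6},\quad r=0.5,\quad t_0=2,\quad\gamma=\delta_0=0.1,\quad\bar t_0=0.01,\quad\varepsilon_\nu=\delta_\nu.
\end{equation}

The method accepts arbitrary subgradients. For a maximum of finitely many smooth convex functions, an \emph{active-piece rule} assigns to each point the gradient of one of the functions that attain the maximum there. Our lower bounds hold for every such rule, however it breaks ties.

The next lemma allows us to build the examples for one objective only.

\begin{lemma}\label{L-lift}
Let $F:\mathbb{R}^n\to\mathbb{R}$ be convex and coercive. For $p\geq2$, choose $-1=\theta_1<\cdots<\theta_p=1$, and set
$$f_i(\bm x,w):=F(\bm x)+(w-\theta_i)^2,\quad i=1,\ldots,p.$$
Use the same subgradient rule for $F$ in all objectives, and start SUMOPT at $(\bm x_0,w_0)$ with $|w_0|<1$. Then the following hold:
\begin{itemize}
\item[(i)] The variable $w$ stays equal to $w_0$, and $\bm x$ follows the run of SUMOPT on $F$ from $\bm x_0$. Each subgradient evaluation of that run is replaced by $p$ evaluations.
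\item[(ii)] We have $\gap(\bm x,w_0)=F(\bm x)-\min F$, and the Pareto set is $\arg\min F\times[-1,1]$.
\item[(iii)] If $F$ is $L'$-Lipschitz and $\{F\leq F(\bm x_0)\}$ has diameter at most $R'$, then Assumption \ref{A1} holds with constants that depend only on $L'$ and $R'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that the bundle is $\mathcal S\times\{2(w_0-\theta_i):i=1,\ldots,p\}$, where $\mathcal S$ is the bundle of the run on $F$. Its convex hull is the product of $\conv\mathcal S$ and an interval containing zero, so its least-norm element is $(\bxi^*,0)$. Hence all objectives pass or fail \eqref{Armijo} together with $F$, and the product form is preserved.

(ii) For every $w'$, one of the indices $i\in\{1,p\}$ satisfies $(w'-\theta_i)^2\geq(w_0-\theta_i)^2$. This gives the formula for the gap. The Pareto set of the functions $(w-\theta_i)^2$ is $[-1,1]$, which gives the second claim.

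(iii) Let $(\bm x',w')\in X_0$. The index used in (ii) shows that $F(\bm x')\leq F(\bm x_0)$. Moreover, $(w'-\theta_1)^2\leq4+L'R'$. These inequalities bound $R$, and then $L$.
\end{proof}

\section{Bounding the cost from above}\label{Sec3}
We first bound the length of a round and the number of rounds in a stage. The estimate for null steps is the usual one for least-norm iterations; see \cite{GP,MS,DDLPY}.

\begin{lemma}\label{L-upper}
Suppose that Assumption \ref{A1} holds. Then, in stage $\nu$:
\begin{itemize}
\item[(i)] A round contains at most $1+4L^2/\big((1-\beta)^2\delta_\nu^2\big)$ null steps.
\item[(ii)] A serious step decreases the gap by at least $\beta\bar t_\nu\delta_\nu$.
\item[(iii)] When the stage ends, the gap is at most $R\delta_\nu+2L\bar t_\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The current point lies in $X_0$, so all elements of the bundle have norm at most $L$. By \eqref{FES}, a null step adds a vector $\bxi$ with $\bxi^T\bxi^*<\beta\lVert\bxi^*\rVert^2$. For $\lambda:=(1-\beta)\lVert\bxi^*\rVert^2/(4L^2)\in(0,1)$, the next least-norm element $\bxi^*_+$ satisfies
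\begin{align*}
\lVert\bxi^*_+\rVert^2\leq\lVert\bxi^*+\lambda(\bxi-\bxi^*)\rVert^2
&\leq\lVert\bxi^*\rVert^2-2\lambda(1-\beta)\lVert\bxi^*\rVert^2+4L^2\lambda^2\\
&=\lVert\bxi^*\rVert^2-\frac{(1-\beta)^2}{4L^2}\lVert\bxi^*\rVert^4.
\end{align*}
Hence $\lVert\bxi^*\rVert^{-2}$ grows by at least $(1-\beta)^2/(4L^2)$. Before every null step it is smaller than $\delta_\nu^{-2}$, and the claim follows.

(ii) Every objective decreases by at least this amount.

(iii) Write $\bxi^*=\sum_l\lambda_l\bxi_l$ as a convex combination, where $\bxi_l\in\partial f_{i_l}(\bm y_l)$ and $\lVert\bm y_l-\bm x\rVert\leq\bar t_\nu$. The subgradient inequality at $\bm y_l$ gives
$$f_{i_l}(\bm x)-f_{i_l}(\bm x')\leq\bxi_l^T(\bm x-\bm x')+2L\bar t_\nu.$$
Averaging these inequalities, we obtain
$$\min_i\big(f_i(\bm x)-f_i(\bm x')\big)\leq\delta_\nu\lVert\bm x-\bm x'\rVert+2L\bar t_\nu.$$
The left-hand side is negative unless $\bm x'\in X_0$, in which case $\lVert\bm x-\bm x'\rVert\leq R$.
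\end{proof}

\begin{theorem}\label{T-upper}
Suppose that Assumption \ref{A1} holds and the parameters are proportional. Then, for all $\rho\in(0,1]$,
$$\Nser(\rho)\leq C\rho^{-1}\quad\text{and}\quad\Nsub(\rho)\leq Cp\rho^{-3},$$
where $C$ depends only on $L,R,\beta,\gamma,\delta_0$ and $\bar t_0$.
\end{theorem}

\begin{proof}
We have $\gap(\bm x_0)\leq LR$. By Lemma \ref{L-upper}(iii), the gap at the beginning of stage $\nu$ is therefore $O(\gamma^\nu)$. By part (ii), the stage has $O(\gamma^{-\nu})$ rounds, and by part (i) each of them costs $O(p\gamma^{-2\nu})$ evaluations. The gap is at most $\rho$ at the end of the first stage with $(R\delta_0+2L\bar t_0)\gamma^\nu\leq\rho$. For this stage $\gamma^{-\nu}=O(\rho^{-1})$, and it remains to sum two geometric series.
\end{proof}

\begin{remark}\label{R-sub}
Under Assumption \ref{A1}, $O(L^2R^2\rho^{-2})$ subgradient evaluations are enough for another method. Indeed, the function $\phi:=\max_i\big(f_i-f_i(\bm x_0)\big)$ satisfies $\gap(\bm x)\leq\phi(\bm x)-\min\phi$, and its minimizers lie in $X_0$. One can therefore apply the projected subgradient method to $\phi$ on the closed ball of radius $R$ about $\bm x_0$ and return the best iterate. That point also lies in $X_0$.
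\end{remark}

\section{Bounding the cost from below}\label{Sec4}
In this section, we show that the two factors $\rho^{-1}$ and $\rho^{-2}$ in the proof of Theorem \ref{T-upper} occur in the same run. The parameters need not be proportional. We only assume $4\bar t_0\leq t_0$.

\subsection{Constructing the objective}
Fix $0<g\leq r/128$, and let $\nu$ be the first index with $\delta_\nu<g$. Let $T$ be the smallest number of the form $t_0r^j$, $j\geq0$, that is at least $4\bar t_\nu$. Then $T\in\mathcal T_\nu$ and
\begin{equation}\label{T}
rT<4\bar t_\nu\leq T\leq t_0.
\end{equation}
Define
\begin{gather*}
m:=\Big\lfloor\frac1{36g^2}\Big\rfloor,\qquad K:=\Big\lfloor\frac r{64g}\Big\rfloor,\qquad\eta:=\min\Big\{\frac gT,\frac{\sqrt{1-r}}2\Big\},\\
h:=g\sqrt{1-\eta^2},\qquad\alpha:=\frac h{\sqrt{1-\beta^2h^2}}.
\end{gather*}
Let $\bm a_j:=\bm e_j-\frac1m\sum_{i=1}^m\bm e_i$, where $\bm e_1,\ldots,\bm e_m$ are the coordinate vectors of $\mathbb{R}^m$. Then $\sum_j\bm a_j=\bm 0$, $\lVert\bm a_j\rVert\leq1$, and $\bm a_i^T\bm a_j=-1/m$ for $i\neq j$.

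For $\bm x=(y,\bm u,v,z)\in\mathbb{R}\times\mathbb{R}^m\times\mathbb{R}\times\mathbb{R}$, set
\begin{align*}
G_1(\bm x)&:=y+\max_{1\leq j\leq m}\bm a_j^T\bm u+\eta gv+(1-\beta)\alpha|z|,\\
G_0(\bm x)&:=-y+\eta gv+(1+\beta)\alpha|z|,
\end{align*}
and, with $R_0:=t_0+3$,
\begin{equation}\label{F-cubic}
F(\bm x):=\max\{G_0(\bm x),G_1(\bm x)\}+(\lVert\bm x\rVert-R_0)_+.
\end{equation}
The last term only serves to bound the sublevel sets. On $\mathcal B(\bm 0,R_0)$, the function $F$ is a maximum of affine functions, and we use an active-piece rule there. The gradients of these affine functions are
\begin{align*}
\text{type }0:&\quad\big(-1,\ \bm 0,\ \eta g,\ \pm(1+\beta)\alpha\big),\\
\text{type }j:&\quad\big(1,\ \bm a_j,\ \eta g,\ \pm(1-\beta)\alpha\big),\qquad j=1,\ldots,m.
\end{align*}
The sign of the last entry is called the \emph{sign} of the gradient. Since $\alpha^2\leq2h^2$, the last two entries form a vector of norm at most $3g$. The whole gradient has norm at most $2$.

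Consider the $m+1$ gradients with a given sign. If types $1,\ldots,m$ have total weight $(1+\ell)/2$ in a convex combination, its $y$-entry is $\ell$ and its $z$-entry is $\pm\alpha(1-\beta\ell)$. Its $\bm u$-part vanishes when these $m$ weights are equal. The function $\ell^2+\alpha^2(1-\beta\ell)^2$ is smallest at $\ell=\beta h^2$, where it equals $h^2$. Consequently, the least-norm convex combination is
\begin{equation}\label{xipm}
\bxi^\pm=\big(\beta h^2,\ \bm 0,\ \eta g,\ \pm h^2/\alpha\big),\qquad\lVert\bxi^\pm\rVert=g,
\end{equation}
and all its weights are positive. Put $s:=h^2/(\alpha g)$. Then $s^2=1-\eta^2-\beta^2h^4/g^2\geq3/4-g^2$, so $1/2<s\leq1$.

We will show that the method visits the points
\begin{equation}\label{orbit}
\bm x_k=(y_k,\bm 0,v_k,z_k):=\Big(\frac{rT}{32}-\frac{kT\beta h^2}g,\ \ \bm 0,\ \ 1-kT\eta,\ \ (-1)^k\frac{Ts}2\Big)
\end{equation}
for $k=0,\ldots,K$. From \eqref{T}, $Kg\leq r/64$ and $T\eta\leq g$, we get
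\begin{equation}\label{ranges}
\frac{rT}{64}\leq y_k<\frac{\bar t_\nu}8,\qquad\frac12\leq v_k\leq1,\qquad\bar t_\nu<|z_k|\leq\frac{t_0}2.
\end{equation}
In particular, $\mathcal B(\bm x_k,1)\subset\mathcal B(\bm 0,R_0)$. Since $\alpha|z_k|\leq Tg/2<y_k$, we also have
\begin{equation}\label{active}
F(\bm x_k)=G_1(\bm x_k)>G_0(\bm x_k)\geq F(\bm x_k)-2y_k.
\end{equation}
Thus, one piece of each of the types $1,\ldots,m$ is active at $\bm x_k$.

\subsection{Tracking the algorithm}
The first lemma says that a round has to find all $m+1$ types before it can move.

\begin{lemma}\label{L-types}
Consider a round of a stage $\mu\leq\nu$ that starts at one of the points \eqref{orbit}. Then the following hold:
\begin{itemize}
\item[(i)] No serious step is taken while one of the types $0,\ldots,m$ is missing from the bundle.
\item[(ii)] If all types are present, then $\lVert\bxi^*\rVert\leq g$.
\end{itemize}
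\end{lemma}

\begin{proof}
(i) The round starts with a gradient $\bpi$ of some type $j\geq1$. Unless the stage ends at once, the first direction is $\bm d=-\bpi/\lVert\bpi\rVert$. Every gradient $\bpi'$ of type $0$ satisfies $\bpi'^T\bm d\geq(1-9g^2)/2\geq1/3$. By \eqref{ranges} and \eqref{active}, for all $t\geq\bar t_\mu\geq\bar t_\nu$,
$$F(\bm x_k+t\bm d)\geq G_0(\bm x_k)+t/3\geq F(\bm x_k)-2y_k+t/3>F(\bm x_k).$$
Hence a null step is taken. At the point $\bm x_k+\bar t_\mu\bm d$, we have
$$G_0-G_1\geq-2y_k+\Big(2-\frac1m\Big)\frac{\bar t_\mu}{\lVert\bpi\rVert}>0,$$
so this null step adds a gradient of type $0$.

Now suppose that the bundle contains type $0$ and lacks a type $i\geq1$. Let $\ell$ be the $y$-entry of $\bxi^*$, so that the types other than $0$ have total weight $(1+\ell)/2$. Applying \eqref{proj} to a gradient of type $0$ gives $\ell\leq9g^2$. Let $\bpi_i$ be the gradient of type $i$ that is active at $\bm x_k$. Since $\bm a_i^T\bm a_j=-1/m$ for every type $j\geq1$ in the bundle,
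$$\bpi_i^T\bxi^*\leq\ell-\frac{1+\ell}{2m}+9g^2\leq18g^2-\frac1{2m}\leq0.$$
Therefore $F(\bm x_k+t\bm d)\geq F(\bm x_k)+t\bpi_i^T\bm d\geq F(\bm x_k)$ for all $t>0$, and \eqref{Armijo} fails.

(ii) Choose one gradient of each type, and combine them with the weights used in \eqref{xipm}. The result agrees with $\bxi^+$ except in the last entry, whose absolute value is at most $h^2/\alpha$.
\end{proof}

\begin{lemma}\label{L-orbit}
Start SUMOPT on the function \eqref{F-cubic} at the point $\bm x_0$ of \eqref{orbit}. Then its first $K$ serious steps all belong to stage $\nu$ and produce the points \eqref{orbit}. Each of the corresponding rounds evaluates at least $m+1$ subgradients.
\end{lemma}

\begin{proof}
We first check Assumption \ref{A1}. The function $F$ is $3$-Lipschitz. Since $(G_0+G_1)/2\geq\eta gv\geq-\lVert\bm x\rVert/2$, we have $F(\bm x)\geq\lVert\bm x\rVert/2-R_0$. Moreover, $F(\bm x_0)\leq2R_0$, and so
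\begin{equation}\label{level}
\{F\leq F(\bm x_0)\}\subset\{\lVert\bm x\rVert\leq6R_0\}.
\end{equation}
By Lemma \ref{L-upper}(i), every round is finite.

In a stage $\mu<\nu$, we have $\delta_\mu\geq g$. By Lemma \ref{L-types}, such a stage ends without a serious step. Hence stage $\nu$ starts at $\bm x_0$.

Suppose that a round of stage $\nu$ starts at $\bm x_k$ with $k<K$. As $|z_k|>\bar t_\nu$, all gradients found in this round have the sign of $z_k$. By \eqref{xipm}, we have $\lVert\bxi^*\rVert\geq g>\delta_\nu$ throughout the round, which must therefore end with a serious step. By Lemma \ref{L-types}(i), all $m+1$ types are present at that time. Thus, $\bxi^*=\bxi^\pm$ with the sign of $z_k$, and $\bm x_k+T\bm d=\bm x_{k+1}$.

It remains to show that the step size is $T$. By the equality case of \eqref{proj}, the function $G_1$ has slope $-g$ along $\bm d$ until $z$ changes sign, which happens at $t=T/2$. At that point, the slope increases by $2(1-\beta)\alpha s=2(1-\beta)(1-\eta^2)g$. Hence
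\begin{equation}\label{ray}
G_1(\bm x_k+t\bm d)-F(\bm x_k)+\beta tg=(1-\beta)g\big[(1-\eta^2)(2t-T)_+-t\big].
\end{equation}
For $t=T$ the right-hand side is negative, and $F(\bm x_{k+1})=G_1(\bm x_{k+1})$ by \eqref{active}. So $T$ satisfies \eqref{Armijo}. A larger trial step has $t\geq T/r$, and then
$$(1-\eta^2)(2t-T)\geq\Big(1-\frac{1-r}4\Big)(2-r)\,t>t.$$
Since $F\geq G_1$, equation \eqref{ray} shows that this step is rejected.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{T-cubic}
There are constants $C_r,\rho_r>0$ depending only on $r$, and constants $L,R$ depending only on $t_0$, with the following property. Let $p\geq1$ and $0<\rho\leq\rho_r$, and choose the other parameters of SUMOPT arbitrarily subject to $4\bar t_0\leq t_0$. Then there exist $p$ coercive objectives in $O(\rho^{-2})$ variables and a starting point, satisfying Assumption \ref{A1}, such that
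$$\Nsub(\rho)\geq C_r\,p\,\rho^{-3}.$$
The objectives are built from the function \eqref{F-cubic}, and the bound holds for every active-piece rule for this function.
\end{theorem}

\begin{proof}
Put $c_1:=\min\{r/64,\sqrt{1-r}/4\}$ and $\rho_r:=c_1r/256$. Use the construction above with $g:=2\rho/c_1\leq r/128$. Since $F(\bm 0)=0$, it follows from \eqref{ranges} that, for $k\leq K$,
$$F(\bm x_k)-\min F\geq y_k+\eta gv_k\geq\frac{rT}{64}+\frac{\eta g}2.$$
If $T\geq g$, the first term is at least $c_1g$. If $T<g$, then $\eta=\sqrt{1-r}/2$, and the second term is at least $c_1g$. In both cases, the gap at $\bm x_0,\ldots,\bm x_K$ exceeds $\rho$. Lemma \ref{L-orbit} now gives
$$\Nsub(\rho)\geq K(m+1)\geq\frac r{128g}\cdot\frac1{36g^2}=\frac{rc_1^3}{36864}\,\rho^{-3}.$$
The dimension is $m+3=O(\rho^{-2})$, the function $F$ is $3$-Lipschitz, and \eqref{level} holds. This proves the claim for $p=1$. For $p\geq2$, apply Lemma \ref{L-lift}.
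\end{proof}

Theorems \ref{T-upper} and \ref{T-cubic} show that the worst-case number of subgradient evaluations with the default parameters is $\Theta(p\rho^{-3})$. For fixed $r$ and $t_0$, no other parameters with $4\bar t_0\leq t_0$ improve this order. It exceeds the bound of Remark \ref{R-sub} by the factor $p/\rho$.

\begin{remark}\label{R-stop}
Algorithm 4 of \cite{MS} stops after the first stage with $\delta_\nu<\rho$ and $\varepsilon_\nu<\rho$. With the parameters \eqref{default}, the worst-case cost of reaching this test is also $\Theta(p\rho^{-3})$. The upper bound is contained in the proof of Theorem \ref{T-upper}. The lower bound follows from Lemmas \ref{L-orbit} and \ref{L-lift} with $g=\rho$.
\end{remark}

\section{Ruling out linear convergence}\label{Sec5}
The problem of Section \ref{Sec4} changes with $\rho$, and its dimension is large. We now show that the bound on serious steps is attained by fixed, strongly convex problems in very few variables.

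Throughout this section, the parameters are proportional, and $\sigma:=\delta_0/\bar t_0=\delta_\nu/\bar t_\nu$. Multiplying the objective by $\lambda>0$ has the same effect on the iterates as dividing all $\delta_\nu$ by $\lambda$. When constructing an example, we may therefore assume that $\sigma$ exceeds any prescribed constant.

\subsection{Analyzing one round}
Write $\bm x=(y,\bm z)\in\mathbb{R}\times\mathbb{R}^{n-1}$. Fix a vector $\bka\in\mathbb{R}^{n-1}$, positive definite diagonal matrices $D_1,\ldots,D_J$, and a number $M\geq1$. For $A>0$, define $F:=\max\{q_0,\ldots,q_J\}$, where
\begin{equation}\label{F-quad}
\begin{split}
q_0(y,\bm z)&:=Ay+y^2+4\lVert\bm z-y\bka\rVert^2,\\
q_j(y,\bm z)&:=-Ay+y^2+\bm z^TD_j\bm z,\qquad j=1,\ldots,J.
\end{split}
\end{equation}
All pieces are strongly convex. Since $(q_0+q_1)/2$ is a positive definite quadratic form, $F$ has the unique minimizer $\bm 0$, with $F(\bm 0)=0$. Set
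$$\mathcal W:=\{(y,\bm z)\,:\,0<y\leq1,\ \lVert\bm z\rVert_\infty\leq My\}.$$
In the estimates for a single round, the constants in $O(\cdot)$ may depend on $\bka$, $D_j$, $M$ and the parameters of the method. They do not depend on $A$, on the current point, or on the stage.

\begin{lemma}\label{L-round}
For all sufficiently large $A$, the following hold:
\begin{itemize}
\item[(i)] On $\mathcal W$, only $q_0$ is active, $Ay\leq F\leq2Ay$, and $\lVert\nabla q_0\rVert>\delta_0$.
\item[(ii)] Suppose that a round of stage $\nu$ starts at $\bm x\in\mathcal W$ with $4y\leq\bar t_\nu$. Then it begins with a null step. The new subgradient is evaluated at a point $(\tilde y,\tilde{\bm z})$ where $q_0$ is inactive and $\tilde{\bm z}=\bm z+O(y/A)$. If it is the gradient of $q_j$, then the next least-norm element $\bxi^*=(\xi_y,\bxi_z)$ satisfies
\begin{equation}\label{xi-est}
\bxi_z=4(\bm z-y\bka)+D_j\bm z+O(y/A),\qquad\xi_y=O\big(y\lVert\bxi^*\rVert/A\big).
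\end{equation}
\item[(iii)] If this $\bxi^*$ is nonzero and $\bm d=-\bxi^*/\lVert\bxi^*\rVert$, then
\begin{equation}\label{q0-ray}
q_0(\bm x+t\bm d)=F(\bm x)-t\lVert\bxi^*\rVert+Qt^2,\qquad Q=4+O(1/A).
\end{equation}
Hence $t\leq(1-\beta)\lVert\bxi^*\rVert/Q$ is necessary for a step $t>0$ to satisfy \eqref{Armijo}. It is also sufficient if $\bm x+t\bm d\in\mathcal W$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On $\mathcal W$, we have $Ay\leq q_0=Ay+O(y^2)$ and $q_j=-Ay+O(y^2)$ for $j\geq1$. In addition,
$$\bpi_0:=\nabla q_0(\bm x)=(A_0,\bm b_0),\qquad A_0=A+O(y),\quad\bm b_0=8(\bm z-y\bka)=O(y).$$

(ii) By (i), the stage does not end with the bundle $\{\bpi_0\}$. The first direction is $\big(-1+O(1/A),\,O(y/A)\big)$. Let $\tilde{\bm x}=(\tilde y,\tilde{\bm z})$ be the point at distance $\bar t_\nu$ from $\bm x$ in this direction. Then $\tilde{\bm z}=\bm z+O(y/A)$ and, for large $A$, $-\bar t_\nu\leq\tilde y\leq-2\bar t_\nu/3$. Since $\tilde{\bm x}=O(\bar t_\nu)$,
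$$q_0(\tilde{\bm x})\leq-\tfrac23A\bar t_\nu+O(\bar t_\nu^{\,2})<0,\qquad q_1(\tilde{\bm x})\geq\tfrac23A\bar t_\nu>2Ay\geq F(\bm x).$$
So $q_0$ is inactive at $\tilde{\bm x}$, and $F(\tilde{\bm x})>F(\bm x)$. By convexity, every longer step increases $F$ as well. Hence a null step is taken. It adds
$$\bpi_1:=\nabla q_j(\tilde{\bm x})=(-A_1,\bm b_1),\qquad A_1=A+O(1),\quad\bm b_1=2D_j\tilde{\bm z}=O(y).$$

The segment $[\bpi_0,\bpi_1]$ contains a point whose first entry is zero, and this point has norm $O(y)$. Therefore $\bxi^*=\omega\bpi_0+(1-\omega)\bpi_1$ has norm $O(y)$. Its first entry is $\omega A_0-(1-\omega)A_1$, so $\omega=1/2+O(1/A)$. This gives the formula for $\bxi_z$. As $0<\omega<1$, the vector $\bxi^*$ is orthogonal to $\bpi_0-\bpi_1$. That is,
$$(A_0+A_1)\,\xi_y=(\bm b_1-\bm b_0)^T\bxi_z,$$
which gives the bound on $\xi_y$.

(iii) By the equality case of \eqref{proj}, $\bpi_0^T\bm d=-\lVert\bxi^*\rVert$. Writing $\bm d=(d_y,\bm d_z)$, we obtain \eqref{q0-ray} with $Q=d_y^2+4\lVert\bm d_z-d_y\bka\rVert^2$. Here $d_y=O(y/A)$ by \eqref{xi-est}. The last two assertions hold because $F\geq q_0$ everywhere and $F=q_0$ on $\mathcal W$.
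\end{proof}

\subsection{Sublinear convergence from an open set}
By \eqref{xi-est}, the variable $\bm z$ approximately takes subgradient steps on the function
$$\bm z\mapsto2\lVert\bm z-y\bka\rVert^2+\tfrac12\max_{j\geq1}\bm z^TD_j\bm z.$$
We choose the data so that its minimizer lies on a kink and the gradients of its active pieces have norm at least a multiple of $y$. A stage can then end only when $y$ is comparable to its tolerance, although a serious step changes $y$ by only $O(y^2)$.

\begin{theorem}\label{T-open}
Suppose that the parameters are proportional. Then there exist a maximum $F$ of three strongly convex quadratics on $\mathbb{R}^3$, with minimizer $\bm 0$, and a nonempty open set $U$ with the following property. For every $\bm x_0\in U$ and every active-piece rule, SUMOPT takes infinitely many serious steps, and
$$F(\bm x_k)-\min F=\Theta(1/k),\qquad\lVert\bm x_k\rVert=\Theta(1/k),\qquad\text{as }k\to\infty.$$
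For $p\geq2$, the objectives built from $F$ in Lemma \ref{L-lift} are maxima of three strongly convex quadratics on $\mathbb{R}^4$. From every point of $U\times(-1,1)$, the gap and the distance to the Pareto set are $\Theta(1/k)$.
\end{theorem}

\begin{proof}
We may assume $\sigma\geq5/(1-\beta)$. In \eqref{F-quad}, take $n=3$, $J=2$ and
$$M:=40\sigma/\gamma,\qquad\bka:=(M,M),\qquad D_1:=\operatorname{diag}(2,1),\qquad D_2:=\operatorname{diag}(1,2).$$
The number $A$ is fixed, and large enough for Lemma \ref{L-round} and the estimates below. Define
$$\mathcal C:=\{(y,\bm z)\,:\,0<y\leq1,\ \ My/3\leq z_i\leq My\ \text{ for }i=1,2\}\subset\mathcal W,$$
and let $U$ be the interior of $\mathcal C\cap\{y\leq\bar t_0/8\}$. We claim that every round of stage $\nu$ starts at a point with
\begin{equation}\label{invariant}
\bm x\in\mathcal C\quad\text{and}\quad F(\bm x)\leq A\bar t_\nu/4.
\end{equation}
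By Lemma \ref{L-round}(i), this is true for the first round. Assume that it holds for some round. Then $4y\leq\bar t_\nu$, and parts (ii) and (iii) of that lemma apply.

We first estimate $\lVert\bxi^*\rVert$. Put $\bze:=\bm z/(My)\in[1/3,1]^2$. By \eqref{xi-est},
$$\bxi_z=My\big(\bm h+O(1/A)\big),\qquad h_j=6\zeta_j-4,\quad h_{3-j}=5\zeta_{3-j}-4.$$
The entries of $\tilde{\bm z}$ are positive and $q_j$ is active at $\tilde{\bm x}$, so $\tilde z_j\geq\tilde z_{3-j}$. Consequently, $\zeta_j\geq\zeta_{3-j}-O(1/A)$, and
$$h_j-h_{3-j}=5(\zeta_j-\zeta_{3-j})+\zeta_j\geq1/3-O(1/A).$$
This gives $\lVert\bm h\rVert\geq1/(3\sqrt2)-O(1/A)$. Also, $|h_1|,|h_2|\leq7/3$. For large $A$, we conclude that
\begin{equation}\label{two-sided}
My/5\leq\lVert\bxi^*\rVert\leq4My.
\end{equation}

Next, we show that
\begin{equation}\label{cone}
\bm x^+:=\bm x-\tau\bxi^*\in\mathcal C,\quad\text{for all }\tau\in(0,0.27].
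\end{equation}
By \eqref{xi-est}, $y^+=y\big(1+O(\tau/A)\big)\in(0,1]$, and
$$\frac{z_i^+}{My^+}=\zeta_i-\tau h_i+O(\tau/A).$$
Here $\zeta_i-\tau h_i=\zeta_i-\tau(b\zeta_i-4)$ with $b\in\{5,6\}$, which is an affine function of $\zeta_i$. At $\zeta_i=1$, it equals $1-\tau$ or $1-2\tau$. At $\zeta_i=1/3$, it equals $1/3+7\tau/3$ or $1/3+2\tau$. For $\tau\leq0.27$, all four numbers lie in $[1/3+\tau/10,\,1-\tau/10]$. The margin $\tau/10$ absorbs the error $O(\tau/A)$, and \eqref{cone} follows.

Now there are two cases. If $\lVert\bxi^*\rVert\leq\delta_\nu$, the stage ends. By \eqref{two-sided},
$$F(\bm x)\leq2Ay\leq10A\delta_\nu/M=A\bar t_{\nu+1}/4,$$
so \eqref{invariant} holds for the first round of stage $\nu+1$.

If $\lVert\bxi^*\rVert>\delta_\nu$, then $\bar t_\nu=\delta_\nu/\sigma<(1-\beta)\lVert\bxi^*\rVert/5$. For large $A$, we have $1/5\leq1/Q\leq0.27$. By \eqref{cone} and Lemma \ref{L-round}(iii), the trial step $\bar t_\nu$ satisfies \eqref{Armijo}. Hence a serious step is taken, and its size obeys
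\begin{equation}\label{step}
4y\leq\bar t_\nu\leq t\leq0.27\lVert\bxi^*\rVert.
\end{equation}
The new point lies in $\mathcal C$ by \eqref{cone}, and $F$ has decreased. This completes the proof of \eqref{invariant}.

By \eqref{two-sided}, only finitely many stages can end at one point of $\mathcal C$. So there are infinitely many serious steps. By \eqref{Armijo} and \eqref{q0-ray}, each of them decreases $F$ by an amount between $\beta t\lVert\bxi^*\rVert$ and $t\lVert\bxi^*\rVert$. Put $F_k:=F(\bm x_k)>0$. Using \eqref{two-sided}, \eqref{step} and $F/(2A)\leq y\leq F/A$, we obtain
$$\frac{\beta M}{5A^2}\,F_k^2\leq F_k-F_{k+1}\leq\frac{5M^2}{A^2}\,F_k^2.$$
The first inequality gives $F_k\to0$, and the second then gives $F_{k+1}/F_k\to1$. It follows that $1/F_{k+1}-1/F_k$ lies between two positive constants for all large $k$. Therefore $F_k=\Theta(1/k)$. On $\mathcal C$, both $F$ and $\lVert\bm x\rVert$ are comparable to $y$, so $\lVert\bm x_k\rVert=\Theta(1/k)$ as well. The statement for $p\geq2$ follows from Lemma \ref{L-lift}.
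\end{proof}

\begin{remark}
For the default parameters \eqref{default}, we have $\sigma=10$ and $M=4000$, and no scaling is needed. Every round evaluates exactly two subgradients of each objective, so the slow convergence does not come from long sequences of null steps. By \eqref{two-sided}, the points at which the stages end converge linearly in $\nu$, in agreement with \cite{Gebken}. However, completing stage $\nu$ requires $\Omega(\gamma^{-\nu})$ serious steps in total. By \cite[Theorem 4.6]{LP}, the Goldstein modulus of $F$ grows linearly at its minimizer. This growth condition therefore gives SUMOPT no better order of serious steps than convexity alone.
\end{remark}

\subsection{Slow convergence near a regular minimizer}
In the preceding example, $q_1$ and $q_2$ have the same gradient at the minimizer. Such a degeneracy is not needed to defeat a bound that is uniform over the starting points near the minimizer.

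\begin{theorem}\label{T-regular}
Suppose that the parameters are proportional. Then there exist a constant $C>0$ and a maximum $F$ of two strongly convex quadratics on $\mathbb{R}^2$, whose gradients at the minimizer are nonzero and opposite, with the following property. For every sufficiently small $\rho>0$, some starting point at distance $O(\rho)$ from the minimizer gives $\Nser(\rho)\geq C\rho^{-1}$, for every choice of subgradients.
\end{theorem}

\begin{proof}
In \eqref{F-quad}, take $n=2$, $J=1$, $\bka=0$ and $D_1:=B-4$, where
$$B:=\frac{4(1+1/r)}{1-\beta}>8.$$
The gradients of the two pieces at the origin are $(\pm A,0)$. We may assume $\sigma\geq B$. Put $M:=16\sigma/r$ and $\eta:=(1-r)/\big(4(1+r)\big)<1/4$, and fix a large $A$.

Take any $\nu$ with $\delta_\nu\leq t_0$. Let $T$ be the smallest number of the form $t_0r^j$, $j\geq0$, that is at least $\delta_\nu$. Then $\sigma\bar t_\nu\leq T<\sigma\bar t_\nu/r$. Define
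$$\mathcal D:=\Big\{(y,z)\,:\,\Big|y-\frac{\bar t_\nu}8\Big|\leq\frac{\bar t_\nu}{16},\ \ \Big||z|-\frac T2\Big|\leq\eta T\Big\}\subset\mathcal W,$$
and start at $\bm x_0:=(\bar t_\nu/8,\,T/2)$.

Consider a round of a stage $\mu\leq\nu$ that starts at $\bm x\in\mathcal D$. Lemma \ref{L-round} applies, and both subgradients in it are evaluated where only one piece is active. Since $y\leq T$, the lemma gives $\xi_z=Bz+O(T/A)$ and
$$\lVert\bxi^*\rVert=B|z|+O(T/A),\qquad\frac{(1-\beta)\lVert\bxi^*\rVert}Q=\Big(1+\frac1r\Big)|z|+O(T/A).$$
We have $(1+1/r)(1/2-2\eta)=1$ and $(1+1/r)(1/2+2\eta)=1/r$. Hence, for large $A$,
\begin{equation}\label{window}
T<\lVert\bxi^*\rVert<BT,\qquad T<\frac{(1-\beta)\lVert\bxi^*\rVert}Q<\frac Tr.
\end{equation}
As $T\geq\delta_\nu$, this round cannot end stage $\nu$ at this point. It either ends an earlier stage, or has $\lVert\bxi^*\rVert>\delta_\mu$. In the latter case $\bar t_\mu=\delta_\mu/\sigma<T$, so $T\in\mathcal T_\mu$. By \eqref{window} and Lemma \ref{L-round}(iii), all larger trial steps are rejected, and $T$ is accepted if $\bm x^+:=\bm x+T\bm d\in\mathcal D$.

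For large $A$, the entry $d_z$ has the sign of $-z$, and $1-|d_z|\leq|d_y|\leq y\leq T$. Therefore
$$|y^+-y|\leq T^2,\qquad\Big||z^+|-\frac T2\Big|\leq\Big||z|-\frac T2\Big|+T^2.$$
By induction, the first
$$K:=\big\lfloor\min\{\bar t_\nu/16,\ \eta T\}/T^2\big\rfloor$$
serious steps have size $T$ and stay in $\mathcal D$, where $F\geq A\bar t_\nu/16$.

Finally, for small $\rho$, choose $\nu$ as the largest index with $A\bar t_\nu/16>\rho$. Then $\bar t_\nu$ and $T$ are both $\Theta(\rho)$. Hence $\lVert\bm x_0\rVert=O(\rho)$ and $\Nser(\rho)\geq K=\Omega(\rho^{-1})$.
\end{proof}

By Lemma \ref{L-lift}, the same lower bound holds for any number $p\geq2$ of objectives in three variables.

\section{Conclusion}\label{Sec6}
We have determined how far the convergence theorem of Maleknia and Soleimani-damaneh can be made quantitative on convex problems. With the default parameters, their method needs $\Theta(\rho^{-1})$ serious steps and $\Theta(p\rho^{-3})$ subgradient evaluations in the worst case. As long as the minimal step size is at most a quarter of the first trial step, neither the tolerances nor the Armijo coefficient can be tuned to improve the second order. The first order is already attained by one strongly convex, piecewise quadratic problem, from an open set of starting points.

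These lower bounds concern the method, and the problems themselves are easy for other algorithms. They use the fact that the bundle is emptied after every serious step, which suggests that a faster variant should keep some subgradients from earlier rounds.

Several questions remain. The dimension in Theorem \ref{T-cubic} grows with $1/\rho$, and we have not determined the total cost in fixed dimension. The results of Section \ref{Sec5} assume proportional parameters. We do not know whether the rate $\Theta(1/k)$ can occur from an open set when the active gradients at the minimizer are affinely independent. Finally, our proofs use the deterministic location of the trial points, so they do not settle the question of Lewis and Pirani about the randomized method of \cite{Zhang}.

\end{document}
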